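\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{A short proof of flocking for the Cucker--Smale model\\
with time delay and hierarchical leadership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pignotti and Reche Vallejo proved that a hierarchical Cucker--Smale flock
aligns exponentially fast, whatever the size of the transmission delay, if
the interaction potential is continuous, non-increasing and has a divergent
tail. We give a short, self-contained proof with explicit constants. One
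comparison argument, applied to all agents at once, replaces the induction on
the size of the flock. For the same potentials, the argument also gives
flocking under a free-will leader whose acceleration is merely continuous and
integrable.
\end{abstract}

\section{Introduction}

A group of animals or robots can settle on a common velocity although each
member reacts only to what it sees of the others. Cucker and Smale \cite{CS}
described this by a system of $N\ge2$ agents, with positions $x_i\in\R^d$ and
velocities $v_i\in\R^d$, obeying
\begin{equation}\label{classical}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j=1}^N a_{ij}(t)\big(v_j(t)-v_i(t)\big),
\end{equation}
where
\begin{equation}\label{rates}
a_{ij}(t)=\psi(|x_i(t)-x_j(t)|).
\end{equation}
Throughout, the potential $\psi:[0,\infty)\to[0,\infty)$ is continuous and
non-increasing. The spread of the group is measured by
\[
X(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad V(t)=\max_{i,j}|v_i(t)-v_j(t)|.
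\]

\begin{Definition}
A solution \emph{flocks} if $X$ is bounded and $V(t)\to0$ as $t\to\infty$.
\end{Definition}

Ha and Liu \cite{HL} showed that all solutions of \eqref{classical} flock
when $\psi$ has a \emph{divergent tail}, that is,
\begin{equation}\label{tail}
\int_a^{\infty}\psi(s)\,ds=+\infty\quad\text{for some }a>0.
\end{equation}
For the usual choice $\psi(s)=(1+s^2)^{-\beta}$, $\beta\ge0$, this means
$\beta\le1/2$. Shen \cite{Shen} introduced a version of the model in which
information travels only down a hierarchy, and proved flocking for
$\beta<1/2$.

\begin{Definition}
A \emph{hierarchical leadership} is a family of \emph{leader sets}
$\LL(1),\dots,\LL(N)$ with $\LL(1)=\varnothing$ and
$\varnothing\ne\LL(i)\subseteq\{1,\dots,i-1\}$ for $i\ge2$.
\end{Definition}

Fix such a family and a delay $\tau\ge0$. Pignotti and Reche Vallejo
\cite{PR1} studied the system
\begin{equation}\label{model}
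\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j\in\LL(i)}a_{ij}(t-\tau)\big(v_j(t-\tau)-v_i(t)\big),
\qquad t>0,
\end{equation}
for $i=1,\dots,N$, with the rates \eqref{rates} and arbitrary continuous data
\begin{equation}\label{data}
x_i(s)=x_i^0(s),\qquad v_i(s)=v_i^0(s),\qquad s\in[-\tau,0].
\end{equation}
Solutions are understood to be continuous on $[-\tau,\infty)$ and $C^1$ on
$(0,\infty)$. Their main theorem \cite[Theorem 3.1]{PR1} says that
\eqref{tail} forces $V$ to decay exponentially, for every $\tau$.

The proof in \cite{PR1} starts with a positivity property and a uniform bound
on the velocities. It then adds the agents one at a time, compares each with
the average of its leaders, and uses a pair of Lyapunov functionals at every
step. The induction must also carry estimates on all the differences
$v_i(t-\tau)-v_j(t)$. The later paper \cite{PR2}, on distributed delays,
isolates the Lyapunov step in a lemma and otherwise keeps this scheme. These
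are the closest works to ours.

Among other results, Wu and Dong \cite{WD} treat hierarchical flocks with
long-range weights and an additional small reaction delay. Rodriguez Cartabia
\cite{RC} obtains flocking under \eqref{tail} for every delay when all agents
interact. Delays on more general digraphs are studied in \cite{DHK,CCP}; in
\cite{CCP} the admissible decay of $\psi$ depends on the depth of the graph.
For hierarchies without delay, Cotil \cite[Theorem 3.7]{Cotil} proves flocking
by a probabilistic method when $V(0)<C\sup_{s\ge X(0)}(s-X(0))\psi(s)$, with
$C$ depending on the hierarchy. This restricts the data whenever $s\psi(s)$ is
bounded, as it is for $\beta=1/2$.

Here we prove the full statement of \cite[Theorem 3.1]{PR1} in two short
steps. The first is the bound $|v_i(t)-v_1(0)|<iE(t)$, where the scalar
function $E$ decays at a rate proportional to a lower bound for the current
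communication rates. The factor $i$ leaves a gap between each agent and its
leaders, and this gap absorbs the delay. The second step is one integration,
which shows that the rate stays away from zero. We need no induction, no
preliminary bound on the velocities, no averages over leaders and no separate
estimates on $v_i(t-\tau)-v_j(t)$.

The ingredients are classical, and our contribution is the choice of the
barrier $iE(t)$ that combines them. Arguing at a first time of contact is
standard for delay inequalities \cite{Halanay}, and weighted maximum norms are
a standard tool for positive delay systems, see e.g.\ \cite{FCJ}.
Non-decreasing majorants of $X$ are used for delayed flocks in \cite{Has,RC}.
Our second step is an integrated form of the idea of Ha and Liu \cite{HL} of
controlling a primitive of $\psi$, which is also used in \cite{PR1,PR2}. No
result from these works is assumed below.

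Section \ref{prelim} contains the comparison estimate, and Section \ref{main}
deduces the flocking theorem. Section \ref{free}, which is not needed for that
theorem, applies the same argument to an accelerating leader and sharpens the
corresponding result of \cite{PR1}.

\section{A preliminary estimate}\label{prelim}

In this section we assume only that $\psi>0$. This follows from \eqref{tail},
because $\psi$ is non-increasing. Let $(x_i,v_i)_{i=1}^N$ solve
\eqref{model}--\eqref{data}, and put $u_i(t)=v_i(t)-v_1(0)$ and $K=\psi(0)$.
Choose $R$ and $D$ such that
\begin{equation}\label{RD}
X(s)\le R\quad\text{and}\quad|u_i(s)|<D
\qquad\text{for all }s\in[-\tau,0]\text{ and all }i,
\end{equation}
and choose $\eps>0$ so small that
\begin{equation}\label{eps}
\Big(1-\frac1N\Big)e^{\eps K\tau}<1-\eps .
\end{equation}
This is possible since the strict inequality holds at $\eps=0$. For $t\ge0$
define
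\begin{equation}\label{rE}
r(t)=R+\int_0^tV(s)\,ds,\qquad
E(t)=D\exp\Big(-\eps\int_0^t\psi(r(s))\,ds\Big),
\end{equation}
and let $E=D$ on $[-\tau,0]$. We have $X\le r(t)$ on $[-\tau,t]$, and $\psi$
is non-increasing and at most $K$. Hence
\begin{equation}\label{two}
a_{ij}(t-\tau)\ge\psi(r(t))>0,\qquad
E(t-\tau)\le e^{\eps K\tau}E(t),\qquad t\ge0.
\end{equation}

\begin{Proposition}\label{barrier}
For all $i=1,\dots,N$ and $t\ge-\tau$, we have $|u_i(t)|<iE(t)$.
\end{Proposition}

\begin{proof}
These inequalities hold on $[-\tau,0]$. Suppose that $t>0$ is the first time
at which one of them fails, say $|u_i(t)|=iE(t)$. Then $u_i(t)\ne0=u_1(t)$, so
$i\ge2$ and $|u_i|$ is differentiable at $t$. As $|u_i|$ reaches $iE$ from
below, $\frac{d}{dt}|u_i|(t)\ge i\dot E(t)$.

Every $j\in\LL(i)$ satisfies $j\le i-1\le(1-\frac1N)\,i$. Therefore, by
\eqref{two} and \eqref{eps},
\[
|u_j(t-\tau)|\le jE(t-\tau)<(1-\eps)\,iE(t).
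\]
Take the scalar product of the equation for $v_i$ with $u_i(t)/|u_i(t)|$.
Since $\LL(i)\ne\varnothing$, the last inequality and \eqref{two} give
\begin{equation}\label{contact}
\frac{d|u_i|}{dt}(t)
\le\sum_{j\in\LL(i)}a_{ij}(t-\tau)\big(|u_j(t-\tau)|-iE(t)\big)
<-\eps\,\psi(r(t))\,iE(t).
\end{equation}
The right-hand side is $i\dot E(t)$, a contradiction.
\end{proof}

\section{The flocking result}\label{main}

The following is \cite[Theorem 3.1]{PR1}, with the constants made explicit.

\begin{Theorem}\label{flock}
Let $\psi$ satisfy \eqref{tail} and let $\tau\ge0$. Every solution of
\eqref{model}--\eqref{data} satisfies
\begin{equation}\label{estimate}
X(t)\le r_*,\qquad V(t)\le2ND\,e^{-Bt},\qquad t\ge0,
\end{equation}
where $R,D,\eps$ are as in \eqref{RD}--\eqref{eps}, and $r_*$ and $B$ are
defined by
\begin{equation}\label{constants}
\int_R^{r_*}\psi(s)\,ds=\frac{2ND}{\eps},\qquad B=\eps\,\psi(r_*)>0.
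\end{equation}
In particular, $B$ depends only on the initial data and on $N$, $\tau$ and
$\psi$.
\end{Theorem}

\begin{proof}
The number $r_*$ exists by \eqref{tail}. Proposition \ref{barrier} gives
$\dot r=V\le2NE$. Since $\eps\psi(r)E=-\dot E$, it follows that
\begin{equation}\label{integration}
\int_R^{r(t)}\psi(s)\,ds=\int_0^t\psi(r(s))\,\dot r(s)\,ds
\le\frac{2N}{\eps}\big(D-E(t)\big)<\frac{2ND}{\eps}.
\end{equation}
Thus $X(t)\le r(t)\le r_*$ for all $t\ge0$. Then $\eps\psi(r)\ge B$ in
\eqref{rE}, and $V(t)\le2NE(t)\le2NDe^{-Bt}$.
\end{proof}

\begin{Remark}
One may take $\eps=\frac1{N(2+K\tau)}$, because then
$(1-\eps)e^{-\eps K\tau}\ge1-\eps(1+K\tau)>1-\frac1N$. Also, \eqref{tail}
served only to make $\psi$ positive and to produce $r_*$. So
\eqref{estimate} holds for a positive integrable potential too, provided that
$2N^2(2+K\tau)D<\int_R^\infty\psi(s)\,ds$.
\end{Remark}

\begin{Remark}
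The delay enters only through \eqref{two}, and both inequalities there remain
true when $t-\tau$ is replaced by any time in $[t-\tau,t]$. The same proof
therefore covers continuous delays $\tau_{ij}(t)\in[0,\tau]$ that depend on
time and on the pair of agents.
\end{Remark}

\section{Flocking with a free-will leader}\label{free}

Following \cite{Shen,PR1}, we now let the first agent accelerate:
\begin{equation}\label{leader}
\dot x_1(t)=v_1(t),\qquad\dot v_1(t)=f(t),\qquad t>0,
\end{equation}
with $f:[0,\infty)\to\R^d$ continuous. The other agents behave as before.

\begin{Theorem}\label{flockfree}
Let $\psi$ satisfy \eqref{tail}, let $\tau\ge0$, and let $f$ be continuous and
integrable. Then every solution of \eqref{leader} and of \eqref{model} for
$i\ge2$, with data \eqref{data}, flocks. If $|f(t)|=O((1+t)^{-\mu})$ for some
$\mu>1$, then $V(t)=O((1+t)^{-\mu})$.
\end{Theorem}

\begin{Remark}
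Let $\Gamma\ge2$ be the largest size of a set formed by an agent and all its
direct and indirect leaders. In \cite[Theorem 4.2]{PR1} the hypothesis is
$\mu>\Gamma-1$ and the conclusion is $V(t)=O((1+t)^{-(\mu-\Gamma+1)})$.
Theorem \ref{flockfree} contains this result and removes $\Gamma$ from both
the threshold and the exponent. For distributed delays,
\cite[Theorem 4.2]{PR2} assumes $|f(t)|=o((1+t)^{1-N})$ and
$t^{N-2}|f(t)|\in L^1$. Summable accelerations were considered in \cite{LX},
for a discrete-time model under rooted leadership.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{flockfree}]
Extend $f$ by zero to negative times, and now put
$u_i(t)=v_i(t)-v_1(\max\{t,0\})$. On $[-\tau,0]$ this agrees with the earlier
definition, and again $u_1(t)=0$ for $t\ge0$. For $i\ge2$ and $t>0$,
\[
\dot u_i(t)=\sum_{j\in\LL(i)}a_{ij}(t-\tau)\big(u_j(t-\tau)-u_i(t)\big)
-\Big[f(t)+\sum_{j\in\LL(i)}a_{ij}(t-\tau)\int_{t-\tau}^tf(s)\,ds\Big].
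\]
The norm of the term in square brackets is at most
\[
g(t)=|f(t)|+NK\int_{t-\tau}^t|f(s)|\,ds .
\]
This function is continuous on $[0,\infty)$, and
$\|g\|_1=(1+NK\tau)\|f\|_1$ by Fubini's theorem.

Keep $R$, $D$, $\eps$ and $r$ as in Section \ref{prelim}, but define $E$ by
\[
E=D\ \text{ on }[-\tau,0],\qquad
\dot E=-\eps\psi(r)E+g\ \text{ on }(0,\infty).
\]
Then $E>0$ and $e^{\eps Kt}E(t)$ is non-decreasing, so \eqref{two} still
holds. At a first time of contact, the computation \eqref{contact} now gives
\[
\frac{d|u_i|}{dt}(t)<-\eps\,\psi(r(t))\,iE(t)+g(t)\le i\dot E(t),
\]
which is the same contradiction. Hence Proposition \ref{barrier} remains true,
and $\dot r=V\le2NE$. As in \eqref{integration},
\[
\int_R^{r(t)}\psi(s)\,ds\le\frac{2N}{\eps}\int_0^t\big(g(s)-\dot E(s)\big)\,ds
\le\frac{2N}{\eps}\big(D+\|g\|_1\big).
\]
By \eqref{tail}, $r$ is bounded, and so is $X$. With $B=\eps\psi(\sup r)>0$ we
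have $\dot E\le-BE+g$. Integrating this inequality and splitting the integral
at $t/2$, we obtain
\[
\frac{V(t)}{2N}\le E(t)
\le\big(D+\|g\|_1\big)e^{-Bt/2}+\int_{t/2}^te^{-B(t-s)}g(s)\,ds .
\]
The last integral is at most $\int_{t/2}^\infty g(s)\,ds$, so $V(t)\to0$. It
is also at most $B^{-1}\sup_{s\ge t/2}g(s)$, which is $O((1+t)^{-\mu})$ when
$|f(t)|=O((1+t)^{-\mu})$.
\end{proof}

\begin{Remark}
Neither the exponent nor the threshold $\mu>1$ can be improved in general.
Take $N=2$, $d=1$, $\psi\equiv1$, zero initial data and $f(t)=(1+t)^{-\mu}$
with $\mu>0$. Then $w=v_1-v_2$ satisfies
\[
\dot w(t)+w(t)=f(t)+v_1(t)-v_1(t-\tau)\ge f(t),
\]
so $V(t)=w(t)\ge(1-e^{-t})(1+t)^{-\mu}$. For $\mu\le1$ the diameter
$X(t)=\int_0^tw(s)\,ds$ is unbounded.
\end{Remark}

\end{document}
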